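# CONTINUOUS CONVEX SELECTIONS FOR CONE-CONVEX SET-VALUED MAPPINGS IN BANACH SPACES AND THEIR APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a Banach space ordered by a closed convex cone $Y_+$. We determine the cones for which, whenever $F$ is a set-valued mapping from a Banach space $X$ into $Y$ with closed convex epigraph, each point of the epigraph over the interior of the domain lies on a continuous $Y_+$-convex selection of $F+Y_+$. This holds for all finite-dimensional $X$ exactly when $Y_+$ is generating. It holds for all separable $X$ exactly when every bounded sequence in $Y$ is majorized by a bounded increasing sequence. It holds for all Banach spaces $X$, or for all Hilbert spaces, exactly when $Y_+$ has nonempty interior. If no value of the selection is prescribed, the last two answers persist up to finite codimension. Pareto approximate subdifferentials of compositions of everywhere defined mappings are treated as an application.

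**Keywords.** Cone-convex set-valued mappings; Connectedness; Convex selections; Ordered Banach spaces; Pareto approximate subdifferential.

**2020 Mathematics Subject Classification.** 46B40, 49J53, 54C65, 90C29.

## 1. INTRODUCTION

The calculus of Pareto subdifferentials was first built for single-valued cone-convex operators (see, e.g., [5, 8]) and was later carried over to set-valued mappings. Recently, Echchaabaoui and Laghdir [4] obtained a composition rule for $F+H\circ G$ with three cone-convex set-valued mappings. One of their qualification conditions is connectedness, that is, the existence of a continuous local selection. For a mapping $F$ with closed convex epigraph between Banach spaces, the theorems of Robinson and Ursescu [15, 18] and Michael [11] show that $F+Y_+$ is connected at every interior point of its domain. However, the selection they provide need not be convex, so the single-valued theory does not apply to it.

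This paper determines the ordering cones for which the selection can be taken convex. When it can also be passed through any given point, the set-valued mapping is, over the interior of its domain, a union of continuous convex operators. We always select from $F+Y_+$, since convexity, epi-closedness and the subdifferentials of [4] depend only on the epigraph.

With a prescribed point, the answer has three levels (Theorem 4.1):

- finite-dimensional domains require exactly a generating cone;
- separable domains require exactly that bounded sequences have bounded increasing majorants;
- arbitrary Banach domains require exactly a cone with nonempty interior.

In each positive case, the selection exists on the whole interior of the domain. The second level includes cones with empty interior, such as those of $c_0$ and of the compact self-adjoint operators. In contrast, for the usual cone of $\ell_2$, there is an everywhere defined closed convex process from $\ell_2$ into $\ell_2$, stable under addition of the cone, which has no continuous convex selection on any ball. Theorem 4.2 gives the classification when no point is prescribed.

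The closest earlier results known to us concern affine or linear selections. Lazar [9] treated mappings on simplices, Rutsky [16] studied linear selections of superlinear mappings, and Wąsowicz [19] obtained local affine selections on finite-dimensional domains. Continuous positively homogeneous selections were obtained in [3]. To the best of our knowledge, the cones that admit continuous convex selections have not been characterized before. The role of separability resembles its role in Sobczyk's theorem [17]. Classical devices used in the proofs are credited where they appear.

Section 2 fixes the notation and recalls three known theorems. Section 3 constructs the selections. Section 4 proves that the conditions are necessary and states the classification. Section 5 applies it to the composite mappings of [4].

## 2. PRELIMINARIES

Throughout, $X$ and $Y$ are real Banach spaces, $B_X$ is the closed unit ball of $X$, and "bounded" refers to the norm. The closed convex cone $Y_+\subset Y$ need not be pointed. We write $y_1\le y_2$ if $y_2-y_1\in Y_+$, and set
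$$Y_+^*:=\{y^*\in Y^*:\langle y^*,y\rangle\ge0\ \ \forall y\in Y_+\},\qquad \Sigma:=\{y^*\in Y_+^*:\|y^*\|=1\},\qquad Y_0:=Y_+-Y_+ .$$
By separation, $y\in Y_+$ if and only if $\langle y^*,y\rangle\ge0$ for all $y^*\in\Sigma$. For $F:X\rightrightarrows Y$, put
$$\operatorname{dom}F:=\{x:F(x)\ne\emptyset\},\qquad F_+(x):=F(x)+Y_+,\qquad \operatorname{epi}F:=\operatorname{gr}F_+ .$$

**Definition 2.1.** Let $F:X\rightrightarrows Y$.

(i) $F$ is *closed convex* if $\operatorname{epi}F$ is closed and convex. In the terminology of [4], $F$ is $Y_+$-convex and $Y_+$-epi-closed.

(ii) A *convex selection* of $F$ on a convex set $V\subset\operatorname{dom}F$ is a mapping $h:V\to Y$ such that, for all $x,x'\in V$ and $t\in[0,1]$,
$$h(x)\in F_+(x),\qquad h((1-t)x+tx')\le(1-t)h(x)+th(x').$$

**Definition 2.2.** We consider two properties of the ordered space $Y$, called convex connectedness and convex representation.

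$(\mathrm{CC})_X$: Every closed convex $F:X\rightrightarrows Y$ has a continuous convex selection on some neighborhood of each $\bar x\in\operatorname{int}\operatorname{dom}F$.

$(\mathrm{CR})_X$: In addition, for each $\bar y\in F_+(\bar x)$, the selection can be chosen with $h(\bar x)=\bar y$.

They will be compared with the following conditions on the cone.

- (G) $Y=Y_+-Y_+$.
- (B) There is $c>0$ such that $\|\sum_i y_i^*\|\ge c\sum_i\|y_i^*\|$ for all finite families in $Y_+^*$.
- (M) For every bounded sequence $(y_n)$ in $Y$, there is a bounded sequence $(w_n)$ with $y_n\le w_n\le w_{n+1}$ for all $n$.
- (S) $\operator{int}Y_+\ne\emptyset$.

Condition (B) says that $Y_+^*$ has a bounded base. Clearly (S) implies (M), and (M), applied to the sequence $0,y,0,0,\dots$, implies (G). Under (G), every finite set has an upper bound in $Y_+$.

**Remark 2.1.** Every AM-space, for instance $c_0$ or $C_0(\mathbb R)$, satisfies (M): take $w_n=|y_1|\vee\dots\vee|y_n|$. So does the self-adjoint part of every $C^*$-algebra, because its positive elements of norm less than one are directed upward [13, Section 1.4].

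**Theorem 2.1.** [15, 18] *If $\Phi:X\rightrightarrows Y$ has a closed convex graph, then the convex function $x\mapsto d(0,\Phi(x))$ is locally bounded, hence continuous, on $\operatorname{int}\operatorname{dom}\Phi$.*

**Theorem 2.2.** (see [3, Theorem 1.1]) *Under (G), there is $\mu>0$ such that every $y\in Y$ has a majorant in $Y_+$ of norm at most $\mu\|y\|$.*

After doubling $\mu$, we may therefore fix, for each $u\in\Sigma$, a vector $v(u)$ with
$$v(u)\in Y_+,\qquad\|v(u)\|\le\mu,\qquad\langle u,v(u)\rangle\ge1.\tag{2.1}$$

We say that $X$ *contains uniformly complemented Euclidean spaces* if there is $D$ such that, for every $n$, some operators $J:\ell_2^n\to X$ and $R:X\to\ell_2^n$ satisfy $RJ=I$, $\|J\|\le D$ and $\|R\|\le1$. This is obvious for infinite-dimensional Hilbert spaces.

**Theorem 2.3.** [7, 14] *Every infinite-dimensional uniformly convex Banach space contains uniformly complemented Euclidean spaces.*

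## 3. EXISTENCE

In this section, we construct convex selections under any of the following conditions.

- $(\mathrm E)_1$ $X$ is finite-dimensional and (G) holds.
- $(\mathrm E)_2$ $X$ is separable and (M) holds.
- $(\mathrm E)_3$ (S) holds.

The third case is handled by the familiar device of moving along an interior direction. In the second, an increasing sequence replaces that direction, and its increments are weighted by distances to finite-dimensional subspaces.

**Theorem 3.1.** *Assume $(\mathrm E)_1$, $(\mathrm E)_2$ or $(\mathrm E)_3$. Let $F:X\rightrightarrows Y$ be closed convex, let $x_0,\dots,x_l\in U:=\operatorname{int}\operatorname{dom}F$ be affinely independent, and let $y_i\in F_+(x_i)$. Then $F$ has a continuous convex selection $h$ on $U$ such that $h(x_i)=y_i$ for all $i$.*

*Proof.* Subtract from $F$ a continuous affine mapping taking $x_i$ to $y_i$, and translate $x_0$ to the origin. We may then assume that $0\in F_+(x)$ on the simplex $S:=\operatorname{conv}\{x_0,\dots,x_l\}$, and that $0\in S$. We seek a selection vanishing on $S$. The convex function $\rho(x):=d(0,F_+(x))$ vanishes on $S$ and is continuous on $U$ by Theorem 2.1.

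Under $(\mathrm E)_3$, choose $e$ with $e+B_Y\subset Y_+$. For $t>\rho(x)$, some $y\in F_+(x)$ has $\|y\|\le t$, so $y\le te$ and $te\in F_+(x)$. By closedness, $h(x):=\rho(x)e$ is the required selection. From now on, assume $(\mathrm E)_1$ or $(\mathrm E)_2$.

*Step 1: a convex operator on $X$.* Since $S$ is compact, there is $r>0$ with $S+3rB_X\subset U$ and $\rho<1$ on this set. Let $(z_n)_{n\ge1}$ be dense in $U$. Choose finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ with $S\cup\{z_1,\dots,z_n\}\subset E_n$. Their union is dense in $X$. Under $(\mathrm E)_1$, take $E_n=X$.

The set $S+2rB_{E_n}$ lies in a polytope contained in $S+3rB_{E_n}$. At each vertex of this polytope, choose a value of $F_+$ of norm at most one. Under $(\mathrm E)_2$, list $0$ and then all these values, for $n=1,2,\dots$, in one sequence. Applying (M) and passing to a subsequence, we obtain a bounded sequence
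$$0=b_0\le b_1\le b_2\le\cdots$$
in which $b_n$ majorizes the values chosen for the $n$th polytope. Under $(\mathrm E)_1$, one polytope suffices, and (G) gives such a sequence with $b_n=b_1$ for $n\ge1$. By convexity of $\operatorname{epi}F$,
$$b_n\in F_+(z)\qquad\text{for all }z\in S+2rB_{E_n},\ n\ge1.\tag{3.1}$$

Put $d_0:=d(\cdot,S)$ and $d_n:=d(\cdot,E_n)$ for $n\ge1$. These functions are convex and $1$-Lipschitz, and they decrease pointwise to zero. Define
$$g(x):=\frac8r\sum_{n\ge1}d_{n-1}(x)(b_n-b_{n-1}).\tag{3.2}$$
Summation by parts gives
$$\sum_{n=1}^Nd_{n-1}(x)(b_n-b_{n-1})=\sum_{n=1}^N\big(d_{n-1}(x)-d_n(x)\big)b_n+d_N(x)b_N .$$
Hence the series in (3.2) converges, and its $N$th remainder has norm at most $2d_N(x)\sup_n\|b_n\|$. As $d_N(x')\le d_N(x)+\|x'-x\|$, the mapping $g$ is continuous. Each term of (3.2) is $Y_+$-convex, takes values in $Y_+$ and vanishes on $S$. The same is therefore true of $g$.

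*Step 2: $g$ is a selection on $V:=\{x:d_0(x)<r/2\}$.* Fix $x\in V$. Put $n_0:=0$ and $\delta_k:=d_{n_k}(x)$. As long as $\delta_k>0$, let $n_{k+1}$ be the least $n$ with $d_n(x)\le\delta_k/2$. Let $a_0$ be a nearest point to $x$ in $S$, and let $a_k$ be a nearest point to $x$ in $E_{n_k}$ for $k\ge1$. The sequence $(a_k)$ either ends at $x$ or converges to $x$.

Whenever $\delta_k>0$, set
$$t_k:=\frac{2\delta_k}{r}\in(0,1),\qquad \zeta_k:=a_k+\frac{a_{k+1}-a_k}{t_k}\in E_{n_{k+1}} .$$
We have $\|\zeta_k-a_k\|\le r$ and $\|a_k-a_0\|\le r$. Thus $b_{n_{k+1}}\in F_+(\zeta_k)$ by (3.1). We claim that
$$q_k:=\sum_{j<k}t_jb_{n_{j+1}}\in F_+(a_k).$$
This is clear for $k=0$. If it holds for $k$, then $a_{k+1}=(1-t_k)a_k+t_k\zeta_k$ gives
$$(1-t_k)q_k+t_kb_{n_{k+1}}\in F_+(a_{k+1}).$$
Adding $t_kq_k\in Y_+$ proves the claim for $k+1$.

Now expand $q_k$ in the increments $b_n-b_{n-1}$. If $n_i<n\le n_{i+1}$ with $i<k$, then $d_{n-1}(x)>\delta_i/2$. The coefficient of $b_n-b_{n-1}$ is therefore
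$$\frac2r\sum_{j=i}^{k-1}\delta_j\le\frac4r\delta_i\le\frac8r d_{n-1}(x).$$
It follows that $q_k\le g(x)$, so $g(x)\in F_+(a_k)$ for every $k$. Since $\operatorname{epi}F$ is closed, $g(x)\in F_+(x)$.

*Step 3: passage to $U$.* Put $V_0:=V$ and $V_n:=\operatorname{int}\operatorname{conv}(V\cup\{z_1,\dots,z_n\})$. These open convex sets increase to $U$. Indeed, given $x\in U$, choose $t\in(0,1)$ with $x/t\in U$. If $z_n$ is close enough to $x/t$, then $x$ belongs to the open set $(1-t)V+tz_n$.

Choose a value of $F_+$ at each $z_j$, and let $\omega_n\in Y_+$ majorize the first $n$ of them. Write $x\in V_n$, with $n\ge1$, as $x=(1-t)v+tz$, where $v\in V$, $z\in\operatorname{conv}\{z_1,\dots,z_n\}$ and $t\in[0,1]$. By Step 2,
$$(1-t)g(v)+\omega_n\in F_+(x).$$
For $j\ge n$, we have $(1-t)d_j(v)=d_j(x)$, because $z\in E_j$. For $j<n$, we have $d_j(v)<r/2$. Hence (3.2) gives $(1-t)g(v)\le g(x)+4b_n$. With $w_n:=\omega_n+4b_n\in Y_+$, we obtain
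$$g(x)+w_n\in F_+(x)\qquad\text{for all }x\in V_n.\tag{3.3}$$

Let $p_n$ be the Minkowski gauge of $V_n$. Choose numbers $\theta_n<1$ increasing to $1$, with $p_0\le\theta_0$ on $S$, and define
$$h(x):=g(x)+\sum_{n\ge0}\frac{\max\{p_n(x)-\theta_n,0\}}{1-\theta_n}\,w_{n+1},\qquad x\in U.$$
Near any point of $U$, some $p_N$ is bounded by a constant less than one. Since the gauges decrease, the sum is locally finite. Thus $h$ is continuous and $Y_+$-convex, and it vanishes on $S$. Finally, $h\ge g$ on $V_0$, and $h\ge g+w_{n+1}$ on $V_{n+1}\setminus V_n$. By Step 2 and (3.3), $h$ is a selection on $U$. □

## 4. CHARACTERIZATION OF THE CONES

In this section, we show that the assumptions on the cone in Theorem 3.1 cannot be weakened. The main obstruction comes from a combinatorial lemma. Taking the faces of a tuple as the points of a line is a classical way to construct set systems of large chromatic number (see [6]). We need a version with labels.

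**Lemma 4.1.** *Let $W$ be a nonempty set and $m\ge2$ an integer. There exist a set $\mathcal P$, a family $\mathcal L$ of $m$-element subsets of $\mathcal P$, called lines, and mappings $\tau_L:L\to W$ for $L\in\mathcal L$, such that:*

(i) *two distinct points lie on at most one line;*

(ii) *for every $\chi:\mathcal P\to W$, there is a line $L$ with $\chi|_L=\tau_L$.*

*If $W$ is finite, then so is $\mathcal P$.*

*Proof.* Let $I_1:=W$. For $2\le j\le m$, let $I_j$ be the set of all mappings from $I_1\times\dots\times I_{j-1}$ to $W$. For $i=(i_1,\dots,i_m)\in I_1\times\dots\times I_m$, put
$$P_j(i):=(j;\,i_1,\dots,i_{j-1},i_{j+1},\dots,i_m),\qquad L_i:=\{P_1(i),\dots,P_m(i)\}.$$
These are the points and the lines. Any two distinct points of $L_i$ determine $i$, which proves (i). Define
$$\tau_{L_i}(P_1(i)):=i_1,\qquad \tau_{L_i}(P_j(i)):=i_j(i_1,\dots,i_{j-1})\quad(j\ge2).$$
Given $\chi$, choose $i_m,i_{m-1},\dots,i_2$, in this order, by
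$$i_j(k_1,\dots,k_{j-1}):=\chi(j;\,k_1,\dots,k_{j-1},i_{j+1},\dots,i_m),$$
and then put $i_1:=\chi(1;i_2,\dots,i_m)$. The line $L_i$ satisfies (ii). □

**Lemma 4.2.** *Assume (G). For every $C\ge1$, there is $\gamma>0$ with the following property. Suppose that $\Lambda\subset\Sigma$ satisfies*
$$\forall w\in CB_Y\quad\exists u\in\Lambda:\quad\langle u,w\rangle<\gamma.\tag{4.1}$$
*Then there exist a Hilbert space $E$, finite-dimensional if $\Lambda$ is finite, and $\Psi:E\rightrightarrows Y$ such that:*

(i) *$\operatorname{gr}\Psi$ is a closed convex cone, and $\Psi(-x)=\Psi(x)=\Psi(x)+Y_+\subset Y_+$ for all $x$;*

(ii) *$\Psi(x)$ contains a vector of norm at most $3\mu\|x\|$ for all $x$;*

(iii) *$\Psi$ has no convex selection on $B_E$ with values in $CB_Y$.*

*Proof.* Put $\theta:=1/(8C)$ and $A_1:=\theta^{-2}$. Fix an integer $m\ge(4A_1C)^2$, and put
$$A_2:=m^5\theta^{-4},\qquad\gamma:=\frac1{4(A_1+mA_2)}.$$

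Let $\Lambda$ satisfy (4.1), and fix $u_0\in\Lambda$. Apply Lemma 4.1 with $W$ the set of all subsets of $\Lambda$. For each line $L$, choose $s_L\in\Lambda$, taking it in $\bigcap_{P\in L}\tau_L(P)$ whenever this intersection is nonempty. Let $E:=\ell_2(\Lambda\times\mathcal P)$, with unit vectors $e_{u,P}$. Define
$$\ell_{u,L}(x):=\sum_{P\in L}x(u,P)$$
and
$$\Psi(x):=\big\{y\in Y_+:\ |\ell_{u,L}(x)|\le\langle2\theta u_0+A_1u+A_2s_L,\,y\rangle\ \ \forall u\in\Lambda,\ \forall L\in\mathcal L\big\}.\tag{4.2}$$
Assertion (i) is immediate.

(ii) By homogeneity, we may assume $\|x\|=1$. Let $\mathcal A_1$ be the set of those $u$ for which $|x(u,P)|>\theta$ for some $P$. It has at most $A_1$ elements.

Call $(u,P)$ *heavy* if $|x(u,P)|>\theta/m$. There are at most $m^2\theta^{-2}$ heavy pairs. Let $\mathcal A_2$ be the set of those $(u,L)$ for which $\{u\}\times L$ contains at least two heavy pairs. By Lemma 4.1(i), it has at most $m^4\theta^{-4}=A_2/m$ elements. Using (2.1), put
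$$y:=v(u_0)+\frac1{A_1}\sum_{u\in\mathcal A_1}v(u)+\frac m{A_2}\sum_{(u,L)\in\mathcal A_2}v(s_L).$$
Then $y\in Y_+$ and $\|y\|\le3\mu$.

If $(u,L)\in\mathcal A_2$, then $|\ell_{u,L}(x)|\le m\le A_2\langle s_L,y\rangle$. Otherwise,
$$|\ell_{u,L}(x)|\le\theta+\max_{P\in L}|x(u,P)|.$$
For $u\notin\mathcal A_1$, the right-hand side is at most $2\theta\le2\theta\langle u_0,y\rangle$. For $u\in\mathcal A_1$, it is at most $\theta+1\le\langle2\theta u_0+A_1u,y\rangle$. Hence $y\in\Psi(x)$.

(iii) Suppose that $h$ is such a selection. By (4.1), there is $u\in\Lambda$ with $\langle u,h(0)\rangle<\gamma$. Put
$$w_P:=h(e_{u,P})\in Y_+,\qquad\chi(P):=\{s\in\Lambda:\langle s,w_P\rangle<m\gamma\}.$$
Lemma 4.1(ii) gives a line $L$ with $\chi|_L=\tau_L$. Let $w:=\frac1m\sum_{P\in L}w_P\in CB_Y$.

By (4.1), some $s\in\Lambda$ satisfies $\langle s,w\rangle<\gamma$. Since every $w_P$ is positive, $s$ belongs to $\bigcap_{P\in L}\chi(P)$. This intersection is thus nonempty, so it contains $s_L$. Consequently $\langle s_L,w\rangle<m\gamma$.

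Take $x:=\frac1m\sum_{P\in L}e_{u,P}$. Then $\ell_{u,L}(x)=1$ and $\|x\|=m^{-1/2}$. Convexity gives both
$$h(x)\le w\qquad\text{and}\qquad h(x)\le(1-m^{-1/2})h(0)+m^{-1/2}h(\sqrt m\,x).$$
Therefore $\langle s_L,h(x)\rangle\le m\gamma$ and $\langle u,h(x)\rangle\le\gamma+C/\sqrt m$. Since $h(x)\in\Psi(x)$, formula (4.2) yields
$$1\le2\theta C+\frac{A_1C}{\sqrt m}+(A_1+mA_2)\gamma\le\frac34,$$
a contradiction. □

**Proposition 4.1.** *Assume (G). In each of the following cases, there is $F:X\rightrightarrows Y$ with $F=F_+$ and $\operatorname{dom}F=X$, whose graph is a closed convex cone, and which has no bounded convex selection on any ball:*

(i) *(B) fails, and $X$ is any space containing uniformly complemented Euclidean spaces;*

(ii) *(S) fails, and $X$ is a suitable Hilbert space.*

*Proof.* For $k\ge1$, let $\gamma_k$ be given by Lemma 4.2 for $C=4^k$. We first find $\Lambda_k\subset\Sigma$ satisfying (4.1) with these constants.

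In case (i), the failure of (B) gives a finite set $\Lambda_k\subset\Sigma$ having a convex combination of norm less than $4^{-k}\gamma_k$. This implies (4.1). In case (ii), take $\Lambda_k=\Sigma$. If (4.1) failed at some $w$, then $w+\gamma_kB_Y\subset Y_+$, contrary to the assumption.

Let $E_k$ and $\Psi_k$ be given by Lemma 4.2. In case (ii), let $X$ be the Hilbert sum of the $E_k$. In both cases, there are a constant $D$ and operators $J_k:E_k\to X$, $R_k:X\to E_k$ with $R_kJ_k=I$, $\|J_k\|\le D$ and $\|R_k\|\le1$. Define
$$F(x):=\bigcap_{k\ge1}\Psi_k(2^{-k}R_kx).$$
Its graph is a closed convex cone, and $F(-x)=F(x)=F_+(x)$. Given $x$, choose $y_k\in\Psi_k(2^{-k}R_kx)$ with $\|y_k\|\le3\mu2^{-k}\|x\|$. These vectors are positive, so $\sum_ky_k\in F(x)$. Thus $\operatorname{dom}F=X$.

Suppose that $h$ is a convex selection on $\bar x+rB_X$, bounded in norm by $b$. Since $F$ is even and has a convex graph,
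$$\tilde h(x):=\tfrac12h(\bar x+x)+\tfrac12h(\bar x-x)\in\tfrac12F(x+\bar x)+\tfrac12F(x-\bar x)\subset F(x)$$
for $x\in rB_X$. Consequently,
$$\xi\longmapsto\frac{2^kD}{r}\,\tilde h\Big(\frac rDJ_k\xi\Big)$$
is a convex selection of $\Psi_k$ on $B_{E_k}$, bounded by $2^kDb/r$. For large $k$, this bound is at most $4^k$, which contradicts Lemma 4.2(iii). □

The next lemma upgrades (B) to (M). Its first step is the classical duality between additivity and directedness (see [1, 12]).

**Lemma 4.3.** *If (G), (B) and $(\mathrm{CC})_{c_0}$ hold, then (M) holds.*

*Proof.* Let $y_1,\dots,y_n\in B_Y$, and consider the convex set
$$\Omega:=\{(w-k_1,\dots,w-k_n):\|w\|\le1/c,\ k_i\in Y_+\}\subset Y^n .$$
Its support function at $(y_1^*,\dots,y_n^*)$ is infinite unless all $y_i^*$ belong to $Y_+^*$. In that case it equals $\|\sum_iy_i^*\|/c$, which is at least $\sum_i\langle y_i^*,y_i\rangle$ by (B). Thus $(y_1,\dots,y_n)\in\overline\Omega$.

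Hence $y_i\le w+r_i$, with $\|w\|\le1/c$ and $\|r_i\|\le1/n$. Majorize each $r_i$ by Theorem 2.2, and add these majorants to $w$. This shows that every finite subset of $B_Y$ has an upper bound of norm at most $\alpha:=1/c+\mu$.

Now let $(y_n)$ be a bounded sequence. By Theorem 2.2 and scaling, we may assume $y_n\in Y_+\cap B_Y$. Define
$$F(x):=\{y\in Y:\ |x_n|y_n\le y\ \ \forall n\},\qquad x\in c_0 .$$
Then $F=F_+$, and its graph is a closed convex cone. If $x$ is finitely supported, then $F(x)$ contains a vector of norm at most $\alpha\|x\|$. Every element of $c_0$ is the sum of an absolutely convergent series of finitely supported vectors. Therefore $\operatorname{dom}F=c_0$.

By $(\mathrm{CC})_{c_0}$, there is a bounded convex selection $h$ on some ball $rB_{c_0}$. With $(e_j)$ the unit vectors of $c_0$, put
$$w_n:=\frac1{r2^n}\sum_{\epsilon\in\{-1,1\}^n}h\Big(r\sum_{j=1}^n\epsilon_je_j\Big).$$
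This sequence is bounded. Every value of $h$ in the sum majorizes $ry_n$, so $y_n\le w_n$. Averaging over the last sign and using convexity gives $w_n\le w_{n+1}$. □

It remains to treat cones that are not generating. The biorthogonal system in the next proof is a standard device of semi-Fredholm theory (see [10]).

**Lemma 4.4.**

(i) *If $(\mathrm{CR})_X$ holds for some $X\ne\{0\}$, then (G) holds.*

(ii) *If $(\mathrm{CC})_{\ell_2}$ holds, then $Y_0$ is closed and has finite codimension in $Y$.*

(iii) *If $Y_0$ is closed and has finite codimension, then $Y$ has $(\mathrm{CC})_X$ if and only if $Y_0$, ordered by $Y_+$, has $(\mathrm{CC})_X$.*

*Proof.* (i) Fix $y\in Y$ and a nonzero $x^*\in X^*$. Put
$$F(x):=\{ty:|\langle x^*,x\rangle|\le t\le1\}.$$
The epigraph is convex, and it is closed because $t$ ranges in a compact interval. Let $h$ be a local convex selection with $h(0)=0$. For small $x$ with $\langle x^*,x\rangle\ne0$, we have $h(x)+h(-x)\in ty+Y_+$ for some $t>0$. Convexity also gives $h(x)+h(-x)\in Y_+$. Hence $y\in Y_0$.

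(ii) Suppose that $Y_0$ has infinite codimension, and let $K:=(Y_+\cap B_Y)-(Y_+\cap B_Y)$. If $N\subset Y$ is a finite-dimensional subspace, then $\overline{K+N}$ is not a neighborhood of zero. Indeed, $K$ is stable under infinite convex combinations, so successive approximation in $Y/N$ would otherwise give $Y=Y_0+N$. By separation, there are unit functionals that vanish on $N$ and are arbitrarily small on $K$.

We construct $y_n\in Y$ and $y_n^*\in Y^*$ such that
$$\|y_n\|\le4,\qquad\langle y_n^*,y_j\rangle=\delta_{nj},\qquad|\langle y_n^*,k\rangle|\le2^{-n}\|k\|\quad\forall k\in Y_+.\tag{4.3}$$
Given the terms with $j<n$, choose a finite-dimensional $N$ containing these $y_j$ such that $\|u|_N\|\ge\|u\|/2$ for all $u\in\operatorname{span}\{y_j^*:j<n\}$. Take a unit functional $y_n^*$ vanishing on $N$ and bounded by $2^{-n}$ on $K$. For every such $u$,
$$\|y_n^*-u\|\ge\max\{\|u\|/2,\ 1-\|u\|\}\ge1/3.$$
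Thus $y_n^*$ has norm at least $1/3$ on $\bigcap_{j<n}\ker y_j^*$, and $y_n$ can be chosen as required.

Let $F:\ell_2\rightrightarrows Y$ have as its graph the closure of the convex set
$$\Big\{\Big(x,\sum_jt_jy_j+k\Big):\ t_j\ge x_j^2\ \ \forall j,\quad\sum_jt_j\le1,\quad k\in Y_+\Big\}.$$
Then $F=F_+$ and $B_{\ell_2}\subset\operatorname{dom}F$. A point $(x,y)$ of the displayed set has $\|k\|\le\|y\|+4$. By (4.3) and passage to the closure, every $(x,y)\in\operatorname{gr}F$ satisfies, for all $n$,
$$\langle y_n^*,y\rangle\ge x_n^2-2^{-n}(\|y\|+4),\qquad\sum_{j\le n}\langle y_j^*,y\rangle\le\|y\|+5.\tag{4.4}$$

By $(\mathrm{CC})_{\ell_2}$, there is a convex selection $h$ on some ball $rB_{\ell_2}$, bounded by some $b$. The vector $\frac12(h(re_n)+h(-re_n))-h(0)$ is positive and has norm at most $2b$. By (4.3) and the first inequality in (4.4),
$$\langle y_n^*,h(0)\rangle\ge r^2-2^{-n}(3b+4).$$
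Summing over $n$ contradicts the second inequality in (4.4).

Hence $Y=Y_0\oplus N$ algebraically, with $N$ finite-dimensional. Apply Theorem 2.1 to the mapping
$$y\longmapsto\{(k_1,k_2,q)\in Y_+\times Y_+\times N:\ k_1-k_2+q=y\}.$$
It shows that the projection onto $N$ along $Y_0$ is bounded. Thus $Y_0$ is closed.

(iii) The property passes from $Y$ to $Y_0$, since a closed convex mapping into $Y_0$ is also one into $Y$, with the same selections.

Conversely, let $F:X\rightrightarrows Y$ be closed convex, with $0\in\operatorname{int}\operatorname{dom}F$. Let $\pi:Y\to Y/Y_0$ be the quotient map, and put $\Gamma(x):=\pi(F_+(x))$. After a translation, $0$ lies in the relative interior of $\Gamma(0)$. Let $P$ be a linear projection of $Y/Y_0$ with kernel $\operatorname{span}\Gamma(0)$. By Theorem 2.1, there is a bounded choice $q(x)\in\Gamma(x)$ on some ball $rB_X$.

On this ball, $\Gamma(x)+\Gamma(-x)\subset2\Gamma(0)$, so $P\Gamma(x)$ is a single point $a(x)$. The mapping $a$ is bounded, has a convex graph and vanishes at zero. It is therefore the restriction of a bounded linear operator.

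The vectors $q(x)-a(x)$ form a bounded subset of $\ker P$. So there is $t\in(0,1)$, independent of $x\in rB_X$, such that $-t(q(x)-a(x))/(1-t)\in\Gamma(0)$. Convexity now gives $a(tx)\in\Gamma(tx)$.

Lift $a$ to a bounded linear operator $\tilde a:X\to Y$. The mapping $x\mapsto(F_+(x)-\tilde a(x))\cap Y_0$ is closed convex, and its domain contains $trB_X$. Adding $\tilde a$ to a continuous local convex selection of it gives one of $F$. □

We can now state the main results.

**Theorem 4.1.** *Let $Y$ be a Banach space ordered by a closed convex cone $Y_+$.*

(i) *$(\mathrm{CR})_X$ holds for all finite-dimensional $X$ if and only if $Y_+$ is generating.*

(ii) *The following are equivalent: $(\mathrm{CR})_X$ holds for all separable Banach spaces; it holds for $X=\ell_2$ and $X=c_0$; condition (M) holds.*

(iii) *The following are equivalent: $(\mathrm{CR})_X$ holds for all Banach spaces; it holds for all Hilbert spaces; $\operatorname{int}Y_+\ne\emptyset$.*

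*Proof.* The conditions on the cone are sufficient by Theorem 3.1. In each case, Lemma 4.4(i) shows that (G) is necessary, which proves (i).

A continuous selection is locally bounded. Hence $(\mathrm{CC})_{\ell_2}$ implies (B) by Proposition 4.1(i), and $(\mathrm{CC})_{c_0}$ then implies (M) by Lemma 4.3. Likewise, $(\mathrm{CC})_X$ for all Hilbert spaces implies (S) by Proposition 4.1(ii). Since $(\mathrm{CR})_X$ implies $(\mathrm{CC})_X$, this proves (ii) and (iii). □

**Theorem 4.2.** *Let $Y$ be a Banach space ordered by a closed convex cone $Y_+$, and let $Y_0=Y_+-Y_+$.*

(i) *$(\mathrm{CC})_X$ holds for all separable Banach spaces, or equivalently for $\ell_2$ and $c_0$, if and only if $Y_0$ is closed, has finite codimension and satisfies (M).*

(ii) *$(\mathrm{CC})_X$ holds for all Banach spaces, or equivalently for all Hilbert spaces, if and only if $Y_0$ is closed, has finite codimension, and $Y_+$ has nonempty interior in $Y_0$.*

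*Proof.* By Lemma 4.4(ii) and (iii), we may replace $Y$ by $Y_0$, in which the cone is generating. Sufficiency follows from Theorem 3.1. Necessity follows from the second paragraph of the preceding proof, which uses only (G) and $(\mathrm{CC})_X$. □

By [2], the condition in Theorem 4.2(ii) says precisely that $Y_+$ is compactly epi-Lipschitzian. For the usual objective spaces, a single domain already decides the question.

**Corollary 4.1.** *Let $X$ be an infinite-dimensional separable uniformly convex Banach space.*

(i) *If $Y$ is a Banach lattice, then each of $(\mathrm{CC})_X$ and $(\mathrm{CR})_X$ holds if and only if $Y$ is lattice isomorphic to an AM-space.*

(ii) *If $Y$ is reflexive and $Y_+$ is generating, then each of them holds if and only if $\operatorname{int}Y_+\ne\emptyset$.*

*In particular, both properties fail for $\ell_q$ and $L^q[0,1]$, $1\le q<\infty$, with their usual cones.*

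*Proof.* Sufficiency follows from Theorem 3.1 and Remark 2.1.

Conversely, $(\mathrm{CC})_X$ implies (B) by Theorem 2.3 and Proposition 4.1(i). Separating $\operatorname{conv}\Sigma$ from a ball around zero gives $e\in Y^{**}$ with $e\ge1$ on $\Sigma$. If $Y$ is reflexive, then $e+B_Y\subset Y_+$.

If $Y$ is a Banach lattice, it is a sublattice of $Y^{**}$, and $|y|\le\|y\|e$ for all $y\in Y$. Therefore $\inf\{t>0:|y|\le te\}$ is an equivalent AM-norm on $Y$. □

**Example 4.1.** Condition (M) cannot be replaced by (G) and (B). Let $Y=\ell_1$, and let $Y_+$ be the closed convex cone whose dual is the weak-star closed cone
$$Y_+^*=\{u\in\ell_\infty:\ 0\le u_j\le2u_n\ \text{ whenever }j\le n\}.$$
The cone $Y_+$ contains the usual cone, so (G) holds. Since $\liminf_nu_n\ge\|u\|/2$ on $Y_+^*$, condition (B) holds with $c=1/2$.

As $[1,2]^{\mathbb N}\subset Y_+^*$, we have $\|y\|\le3\sum_ny_n$ on $Y_+$. Thus bounded increasing sequences converge. Under (M), the unit vectors would then have a common majorant $w\in\ell_1$. Testing with the indicator of $\{n,n+1,\dots\}$ would give $\sum_{j\ge n}w_j\ge1$ for every $n$, which is impossible.

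## 5. APPLICATIONS TO PARETO SUBDIFFERENTIALS

In this section, we express the subdifferentials of the composite mappings of [4] through single-valued operators. Let $Q\subset Y$ be closed, with $Q+Y_+\subset Q$. For $(\bar x,\bar y)\in\operatorname{gr}F$ and $\varepsilon\in Y$, put
$$\partial_\varepsilon^QF(\bar x,\bar y):=\{T\in L(X,Y):\ y-\bar y+\varepsilon-T(x-\bar x)\in Q\ \ \forall(x,y)\in\operatorname{gr}F\}.$$
For a single-valued mapping, we omit $\bar y$.

The choice $Q=Y_+$ gives the strong $\varepsilon$-subdifferential, and $Q=Y\setminus(-\operatorname{int}Y_+)$ gives the weak Pareto one. For convex $F$ and a pointed cone, the proper Pareto $\varepsilon$-subdifferential is the union of these sets over the half-spaces $Q=\{y:\langle y^*,y\rangle\ge0\}$ with $y^*$ strictly positive [4, Theorem 2.1].

Let $Z$ be a Banach space ordered by a closed convex cone $Z_+$. As in [4], $H:Z\rightrightarrows Y$ is *nondecreasing* if $H(z')\subset H(z)+Y_+$ whenever $z'-z\in Z_+$.

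**Theorem 5.1.** *Let $X$ and $Z$ be nonzero, and assume that each of the pairs $(X,Y)$, $(X,Z)$ and $(Z,Y)$ satisfies one of $(\mathrm E)_1$–$(\mathrm E)_3$. Let $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $H:Z\rightrightarrows Y$ be closed convex and everywhere defined, with $H$ nondecreasing. Let $\bar y_1\in F(\bar x)$, $\bar z\in G(\bar x)$ and $\bar y_2\in H(\bar z)$. Then, for every $\varepsilon\in Y$,*
$$\partial_\varepsilon^Q(F+H\circ G)(\bar x,\bar y_1+\bar y_2)=\bigcap_{f,g,h}\partial_\varepsilon^Q(f+h\circ g)(\bar x),$$
*where $f,g,h$ range over the everywhere defined continuous convex selections of $F,G,H$ with $f(\bar x)=\bar y_1$, $g(\bar x)=\bar z$ and $h(\bar z)=\bar y_2$.*

*Proof.* Since $H$ is nondecreasing, $f(x)+h(g(x))\in(F+H\circ G)(x)+Y_+$ for all such selections. Together with $Q+Y_+\subset Q$, this proves the inclusion from left to right.

For the converse, let $T$ belong to the intersection. Consider the convex set
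$$\Omega:=\{(x,y_1,z,y_2):\ (x,y_1)\in\operatorname{epi}F,\ (x,z)\in\operatorname{epi}G,\ (z,y_2)\in\operatorname{epi}H\}.$$
The cone $Z_+$ is generating, hence nonzero, and the three mappings are everywhere defined. Thus $\Omega$ contains a point with $x\ne\bar x$ and $z\ne\bar z$. On a segment ending at this point, each of the equalities $x=\bar x$ and $z=\bar z$ holds at most once. Points at which both equalities fail are therefore dense in $\Omega$.

At such a point, Theorem 3.1 provides admissible selections with $f(x)=y_1$, $g(x)=z$ and $h(z)=y_2$. Consequently,
$$y_1+y_2-\bar y_1-\bar y_2+\varepsilon-T(x-\bar x)\in Q.$$
Since $Q$ is closed, this holds throughout $\Omega$, and $T$ belongs to the left-hand side. □

**Remark 5.1.** Theorem 5.1 does not assume regular subdifferentiability of $H$. Its assumptions on the spaces cannot be dropped: by Proposition 4.1(i), the family of admissible $f$ can be empty already for $X=Y=\ell_2$ with the usual cone.
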